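# A sharp state-dimension threshold for linear convergence of Lipschitz proximal algorithms in multi-cluster games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lipschitz algorithms for nonsmooth games replace subgradients by proximal operators, at the cost of auxiliary variables. This paper determines how many variables linear convergence requires. Consider a strongly monotone game among $m\ge2$ clusters with decisions in $\mathbb R^q$, a resource allocation constraint and, optionally, one coupled inequality constraint per cluster. Its $M$ convex cost and constraint terms are accessed through proximal points and function values, with a fixed number of calls per iteration. Let $d\ge1$ be $mq$ minus the number of scalar constraints, and let $N=Mq-d$. We prove that every iteration with uniformly Lipschitz update maps and a bounded state of dimension below $N$ has error at least $\exp(-C(t\log t)^{2/3})$ for all large $t$, on almost every game of an explicit well-conditioned $C^2$ family. The algorithm may be nonlinear, time-varying, randomized and centralized. Both $N$ and the exponent $2/3$ are sharp. If each cluster has at least two terms, an algorithm with exactly $N$ states converges linearly on all regular games, including that family. An algorithm with $O(mq)$ states attains error $\exp(-ct^{2/3})$ on the family. Both algorithms use network-wide sums. If Lipschitz constants and states may grow like $\exp(t^\beta)$ with $\beta<1$, the threshold is unchanged and the exponent becomes $(2+\beta)/3$.**

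***Index Terms*—Multi-cluster games, Proximal operator, Lipschitz algorithms, Minimal lifting, Memory lower bounds**

## I. Introduction

In a multi-cluster game, the players of each cluster agree on one decision, and the clusters compete under shared constraints. When costs and constraints are nonsmooth, subgradient dynamics for finding a generalized Nash equilibrium (GNE) are discontinuous and can chatter. Wei, Zeng, Fang, Ding and Ding [1] avoid this by accessing each nonsmooth term through its own proximal operator and combining the results by Lipschitz maps. Their design attaches several auxiliary vectors to every player. It is natural to ask whether these variables are needed, or whether a nonlinear encoding, a varying step size or another ordering of the proximal operators could remove them. We show that a specific number of them is necessary and sufficient for linear convergence, and we find the best convergence exponent just below that number.

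### A. Literature review

*1) Nonsmooth Multi-Cluster Games:* Distributed algorithms for multi-cluster games were developed in [2] for smooth costs and in [3], using differential inclusions, for nonsmooth costs. Lipschitz dynamics with several proximal operators were designed for optimization in [4], [5] and for games with nonsmooth coupled constraints in [1]. These works construct algorithms and do not bound the state dimension from below.

*2) Minimal Lifting:* Ryu [6] proved that a resolvent splitting for three monotone operators cannot work with a single stored vector. Malitsky and Tam [7] proved that a splitting for $n$ operators, each evaluated once per iteration, needs $n-1$ stored vectors, and that this number suffices. Resolvent parameters, linear compositions and forward evaluations are treated in [8]–[10]. These are the results closest to ours. They concern time-invariant schemes built from linear combinations whose fixed points encode the solutions. They give no restriction on the rate of a nonlinear or time-varying method, which need not have a fixed point. Indeed, Theorem 3 below gives a convergent method whose state dimension does not depend on the number of terms.

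*3) Memory and Oracle Complexity:* Following a question of Woodworth and Srebro [11], trade-offs between bits of memory and subgradient queries were established in [12]–[14]. They concern one nonsmooth function in high dimension. Here the dimension is fixed, the accuracy tends to zero, and the obstruction comes from the separate proximal operators. We borrow one classical idea from time–space lower bounds [15]: divide time into windows, and take a union bound over the memory contents at the start of a window.

### B. Contribution

Let $M$, $d\geq 1$ and $N=Mq-d$ be as in the abstract.

(i) The main result, Theorem 1, shows that a discrete-time Lipschitz proximal algorithm with fewer than $N$ bounded states cannot converge faster than $\exp(-C(t\log t)^{2/3})$ on a random test game. No linearity, time invariance or fixed-point property is assumed, and any fixed number of calls per iteration is allowed. For a sum of $n$ functions on $\mathbb R^q$, the threshold is $(n-1)q$. The count in [7] therefore marks a barrier to linear convergence for a much larger class of algorithms.

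(ii) The threshold is exact when every cluster has at least two terms. Theorem 2 gives an algorithm with $N$ states that converges on the nonsmooth games of Assumption 1. It converges linearly when the terms are smooth near the equilibrium and the active constraints are independent.

(iii) The exponent is exact. Theorem 3 attains $\exp(-ct^{2/3})$ on the test games with at most $(2m+2)q+m$ states, however many players there are. For gains of size $\exp(O(t^\beta))$ with $0\le\beta<1$, both bounds have exponent $(2+\beta)/3$.

Section II collects preliminaries. Section III defines the games, the algorithms and the test family. Section IV presents the two algorithms, and Section V proves the three theorems. Section VI gives an example, and Section VII concludes.

## II. Mathematical Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$ and the maximum norm is $|\cdot|$. For a closed convex set $\mathcal K$, the projection is $\mathbf P_{\mathcal K}$ and the normal cone is $\mathcal N_{\mathcal K}$. The letters $C$ and $c$ denote positive constants that may change from line to line.

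### B. Proximal Operator

For a proper closed convex function $h$ and $\gamma>0$,

$$y=\operatorname{prox}_{\gamma h}[p]\iff p-y\in\gamma\,\partial h(y).\tag{1}$$

For finite-valued $h$ we also allow $\gamma=0$, which gives $y=p$. The proximal operator is nonexpansive in $p$. If $p=y+\gamma s$ with $s\in\partial h(y)$, then $y=\operatorname{prox}_{\gamma'h}[p+(\gamma'-\gamma)s]$. Hence, for Lipschitz $h$, the proximal point is jointly Lipschitz in $(p,\gamma)$.

## III. Problem Statement

### A. Games

There are $m\ge2$ clusters. Cluster $j$ has $n_j$ players and a common decision $x_j\in\mathbb R^q$, and $n=\sum_jn_j$. Its cost is a smooth function of $x=(x_1,\dots,x_m)$ plus $\sum_if_{j,i}(x_j)$. Let $F_j(x)$ be the gradient of the smooth part with respect to $x_j$, and let $F=(F_1,\dots,F_m)$. The constraints are

$$\sum_{j}x_j=r,\qquad G_j(x_j):=\sum_{i}g_{j,i}(x_j)\le0\quad(1\le j\le m).\tag{2}$$

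This is the model of [1], with the consensus constraint eliminated and with nonsmooth terms that depend only on the cluster's own decision.

We set $\sigma=1$ if the inequalities are present. Otherwise $\sigma=0$, and everything associated with them is omitted below.

*Assumption 1:* The map $F$ is $\mu$-strongly monotone and $L_F$-Lipschitz. Each $f_{j,i}$ is proper, closed and convex. Each $g_{j,i}$ is convex and Lipschitz. There is a KKT point $(x^*,v^*,\omega^*)$, meaning that $x^*$ satisfies (2) and

$$\begin{aligned}&0\in F_j(x^*)+\sum_i\partial f_{j,i}(x_j^*)+\omega_j^*\sum_i\partial g_{j,i}(x_j^*)+v^*,\\&\omega_j^*\ge0,\qquad\omega_j^*G_j(x_j^*)=0.\end{aligned}\tag{3}$$

Then $x^*$ is the unique variational GNE.

The functions $f_{j,i}$ and $g_{j,i}$ are the *terms* of cluster $j$. They form a set $\mathcal H_j$, and $j(h)$ denotes the cluster of a term $h$. A game is *regular* if every term has a Lipschitz gradient near $x^*_{j(h)}$ and the gradients of the equality and active inequality constraints are linearly independent at $x^*$. Put

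$$M=(1+\sigma)n,\qquad d=(m-1)q-\sigma m,\qquad N=Mq-d.\tag{4}$$

We assume throughout that $d\ge1$, so that there are more decision variables than constraints.

### B. Algorithms

*Definition 1:* A *proximal algorithm* with $D$ states and $K$ calls per iteration starts from a fixed $z^0\in\mathbb R^D$. At iteration $t$, for $k=1,\dots,K$, it calls a term $h=h_{t,k}$ whose index is fixed in advance, and it then updates its state and its output:

$$\begin{aligned}(p_k,\gamma_k)&=P_{t,k}(z^t,o_1,\dots,o_{k-1}),\\y_k&=\operatorname{prox}_{\gamma_kh}[p_k],\qquad o_k=(y_k,h(y_k)),\\(z^{t+1},\hat x^t)&=\Phi_t(z^t,o_1,\dots,o_K).\end{aligned}\tag{5}$$

The maps $P_{t,k}$ and $\Phi_t$ may depend arbitrarily on $t$, $F$, $r$ and the class of games considered, but not on the terms.

The algorithm has *gain* $L_t$ if these maps are $L_t$-Lipschitz, the steps $\gamma_k$ always lie in $[0,L_t]$, and $|z^t|\le L_t$ on every game of the class. It has *gain exponent* $\beta$ if $L_t\le2^{C(1+t)^\beta}$. A *Lipschitz algorithm* is one with $\beta=0$.

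*Remark 1:* Only the variables carried between iterations are counted, as in [6], [7]. A call with $\gamma=0$ is a function evaluation. Steps may depend on the state, as in the operator $\operatorname{prox}_{\omega g}$ of [1]. Distributed algorithms on fixed or switching digraphs are special cases, with $D$ the total state dimension. A randomized algorithm is covered by conditioning on its random seed.

*Remark 2:* Time-invariant, locally Lipschitz maps are covered by *clipping*. Projecting all their arguments onto a cube of integer radius $R_0$ gives a Lipschitz algorithm. Any bounded trajectory is unchanged by this when $R_0$ is large.

### C. Test Games

Let $F(x)=x$, $r=0$ and $\rho(y)=\sqrt{1+\|y\|^2}-1$. If $\sigma=1$, then $q\ge2$, and we set

$$\nu_j=(0,1,0,\dots)\ \ (j\le m-2),\qquad \nu_{m-1}=(-1,1,0,\dots),\qquad \nu_m=(1,1,0,\dots).$$

The base terms are

$$f^0_{j,i}=\frac{\rho-\sigma\langle\nu_j,\cdot\rangle}{n_j},\qquad g^0_{j,i}=\frac{\rho+\langle\nu_j,\cdot\rangle}{n_j}.\tag{6}$$

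A *test game* has terms $h=h^0+\phi_h$, where $\phi_h$ is supported in $[-3,3]^q$ and $\|\phi_h\|_{C^2}<\eta$. The constant $\eta>0$ is fixed in Lemma 1.

For $u=(x,v,\omega)$, define the KKT map

$$R(u)=\Big(\big(x_j+\textstyle\sum_i\nabla f_{j,i}(x_j)+\omega_j\nabla G_j(x_j)+v\big)_j,\ \sum_jx_j,\ \big(G_j(x_j)\big)_j\Big).\tag{7}$$

For the base game, $R$ vanishes at $u^0=(0,0,\mathbf 1)$, and its Jacobian there is

$$J=\begin{bmatrix}(2+\sigma)I&E^T\\E&0\end{bmatrix},\qquad Ex=\Big(\sum_jx_j,\ (\langle\nu_j,x_j\rangle)_j\Big).$$

The map $E$ is onto. For $\sigma=1$ this follows from the independence of $\nu_{m-1}$ and $\nu_m$. Hence $\dim\ker E=d$ and $J$ is invertible. The upper left block of $J^{-1}$ is $\Pi/(2+\sigma)$, where $\Pi$ is the orthogonal projector onto $\ker E$.

*Lemma 1:* There are $\eta>0$ and a closed ball $U$ about $u^0$, of radius at most $1/2$, such that the following holds. Every test game satisfies Assumption 1 and is regular. Its terms satisfy $\|\nabla h\|\le C$ and $0\preceq\nabla^2h\preceq2I$. The map $W(u)=u-J^{-1}R(u)$ is a $\frac12$-contraction of $U$, and its fixed point is the KKT point. For two test games, the second marked by primes:

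(a) $|x^*-x^{*\prime}|\le C\max_h\|h-h'\|_{C^1}$.

(b) For any clusters $j,j'$ there is a coordinate vector $e$, independent of the games, with the following property. If the games differ in only one term $h\in\mathcal H_j$ and $\nabla(h'-h)(x_j^*)=\delta e$, then
$$|x^*_{j'}-x^{*\prime}_{j'}|\ge c|\delta|-C|(h'-h)(x^*_j)|.$$

(c) $\|x^*-x^{*\prime}\|\le2\|\Pi(x^*-x^{*\prime})\|+C\max_h\|h-h'\|_{C^0}$.

*Proof:* The bounds on the terms hold for small $\eta$, because $\nabla^2\rho\preceq I$ and $\nabla^2\rho$ is uniformly positive definite on $[-3,3]^q$.

Fix a small $\kappa\le1/2$. Choose $U$, and then $\eta$, so that $\|I-J^{-1}\nabla R\|\le\kappa$ on $U$ and $\|J^{-1}R(u^0)\|$ is at most half the radius of $U$. Then $W$ is a $\kappa$-contraction of $U$. Its fixed point $u^*$ has $\omega_j^*\in[\frac12,\frac32]$, so it satisfies (3). The Jacobian $\nabla R(u^*)$ is invertible, which gives regularity.

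From $u^*-u^{*\prime}-J^{-1}R'(u^*)=W'(u^*)-W'(u^{*\prime})$ we obtain

$$\|u^*-u^{*\prime}-J^{-1}R'(u^*)\|\le2\kappa\|J^{-1}R'(u^*)\|.\tag{8}$$

Since $R'(u^*)=(R'-R)(u^*)$, this proves (a).

For (b), we first check that every $q\times q$ block $\Pi_{j'j}$ is nonzero. If $\sigma=0$ or $q\ge3$, its last diagonal entry is $\delta_{j'j}-1/m\ne0$. In the remaining case $q=2$ and $m\ge3$. Let $\mathbf t_j$ be the unit vector orthogonal to $\nu_j$ with positive first entry. Then $\sum_j\mathbf t_j\mathbf t_j^T=\operatorname{diag}(m-1,1)$, so

$$\Pi_{j'j}=\big(\delta_{j'j}-\mathbf t_{j'}^T\operatorname{diag}(\tfrac1{m-1},1)\,\mathbf t_j\big)\,\mathbf t_{j'}\mathbf t_j^T.$$

The subtracted number is $\frac1{m-1}$, $\frac1{\sqrt2(m-1)}$ or $\frac12(\frac1{m-1}\pm1)$, and none of these is $0$ or $1$.

Choose $e$ with $\Pi_{j'j}e\ne0$. The $x_j$-block of $R'(u^*)$ is $\chi\delta e$, where $\chi\in\{1,\omega_j^*\}$. At most one other entry is nonzero, and it equals $(h'-h)(x_j^*)$. Thus the $x_{j'}$-block of $J^{-1}R'(u^*)$ is $\chi\delta\Pi_{j'j}e/(2+\sigma)+O(|(h'-h)(x_j^*)|)$. For small $\kappa$, (8) gives (b).

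For (c), both equilibria have zero sum, and $G_j(x_j^*)=G'_j(x_j^{*\prime})=0$. Also $\|\nabla G_j-\nu_j\|\le C\kappa$ on $U$. Therefore
$$\|E(x^*-x^{*\prime})\|\le C\kappa\|x^*-x^{*\prime}\|+C\max_h\|h-h'\|_{C^0}.$$
Since $\|(I-\Pi)x\|\le C\|Ex\|$, (c) follows for small $\kappa$. ■

We now define a probability distribution on test games. Fix a smooth function $\psi$ with $\psi(y)=1$ for $|y|\le2$ and $\psi(y)=0$ for $|y|\ge3$. The *random test game* has

$$\phi_h(y)=\sum_{l\ge1}\ \sum_{\zeta\in2^{-l}\mathbb Z^q,\ |\zeta|\le1}\epsilon\,l^{-2}2^{-l}\,\psi\big(2^l(y-\zeta)\big)\,\langle\theta_{h,l,\zeta},\,y-\zeta\rangle,\tag{9}$$

where the *labels* $\theta_{h,l,\zeta}$ are independent and uniform on $[-1,1]^q$.

At each level $l$ the supports have bounded overlap. Level $l$ therefore contributes $O(\epsilon l^{-2}4^{-l})$ to the value, $O(\epsilon l^{-2}2^{-l})$ to the gradient and $O(\epsilon l^{-2})$ to the Hessian. We fix $\epsilon>0$ so small that every choice of labels gives a test game. The game depends continuously on the labels in the product topology.

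On the cube $|y-\zeta|\le2\cdot2^{-l}$, the summand indexed by $(l,\zeta)$ has gradient exactly $\epsilon l^{-2}2^{-l}\theta_{h,l,\zeta}$.

## IV. GNE Seeking Algorithm Design

### A. An Algorithm With $N$ States

Suppose that every cluster has at least two terms, which is automatic if $\sigma=1$. Let $\mathcal H_j^\circ=\mathcal H_j\setminus\{f_{j,1}\}$, and let $M_j$ be its cardinality.

The state consists of a vector $z_h\in\mathbb R^q$ for each $h\in\bigcup_j\mathcal H_j^\circ$, and of a multiplier $\lambda=(v,\omega)$. Its dimension is $(M-m)q+q+\sigma m=N$. For $\mathbf y=(y_h)$ indexed like $z$, put

$$\mathcal C(\mathbf y)=\Big(\sum_j\frac1{M_j}\sum_{h\in\mathcal H_j^\circ}y_h-r,\ \Big(\sum_ig_{j,i}(y_{g_{j,i}})\Big)_j\Big).$$

Let $L_{\mathcal C}$ be a Lipschitz constant of $\mathcal C$, and let $\mathcal K=\mathbb R^q\times\mathbb R^m_+$. With $\mathbf x=(x_{j(h)})_h$, one iteration is

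$$\begin{aligned}x_j&=\operatorname{prox}_{(\alpha/M_j)f_{j,1}}\Big[\frac1{M_j}\sum_{h\in\mathcal H_j^\circ}z_h\Big],\\\tilde\lambda&=(\tilde v,\tilde\omega)=\mathbf P_{\mathcal K}[\lambda+\alpha\,\mathcal C(\mathbf x)],\\y_h&=\operatorname{prox}_{\alpha\chi_hh}\Big[2x_j-z_h-\frac{\alpha}{M_j}\big(F_j(x)+\tilde v\big)\Big],\quad h\in\mathcal H_j^\circ,\\z^+&=z+\mathbf y-\mathbf x,\qquad\lambda^+=\tilde\lambda+\alpha\big(\mathcal C(\mathbf y)-\mathcal C(\mathbf x)\big).\end{aligned}\tag{10}$$

Here $\chi_h=1$ for a cost term and $\chi_h=\tilde\omega_j$ for a constraint term. The output is $x$. We write (10) as $Z^+=\mathcal A(Z)$ with $Z=(z,\lambda)$. By Section II-B, $\mathcal A$ is globally Lipschitz.

*Remark 3:* The ingredients of (10) are known. They are three-operator splitting [16], the reduced product space [17], a Tseng-type correction [18] of the multipliers, and the operator $\operatorname{prox}_{\omega g}$ of [1]. They are combined here so that the dimension is exactly $N$. The sums can be relayed over any strongly connected digraph, but this takes several hops per iteration.

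### B. An Algorithm With $O(mq)$ States

This algorithm is designed for the test games. It stores $u\in U$, accumulators $S_1,\dots,S_m\in\mathbb R^q$ and one vector $\xi\in\mathbb R^q$. Its dimension is

$$D_0=(2m+2)q+\sigma m,$$

which is less than $N$ whenever $M>3m+1$.

Fix $\beta\in[0,1)$ and start from $u=u^0$. In epoch $k=1,2,\dots$, let

$$\ell_k=\lceil k^{3\beta/(2+\beta)}\rceil,\qquad w_k=\lceil\sqrt{k/\ell_k}\,\rceil+1,\qquad\gamma=2^{-\ell_kw_k}.$$

Reset the accumulators to zero and perform the following steps, using one iteration for each assignment.

1. For each term $h\in\mathcal H_j$ of each cluster in turn, set $\xi=0$ and repeat $w_k$ times
$$\xi\leftarrow x_j+\xi-\operatorname{prox}_{\gamma h}[x_j+\xi].\tag{11}$$
Then add $\xi$ to $S_j$ if $h$ is a cost term, and add $\omega_j\xi$ if it is a constraint term.
2. Multiply all accumulators by $2^{\ell_k}$, and do this $w_k$ times.
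3. Evaluate the $G_j(x_j)$ and set
$$u\leftarrow\mathbf P_U\Big[u-J^{-1}\Big((x_j+S_j+v)_j,\ \textstyle\sum_jx_j,\ (G_j(x_j))_j\Big)\Big].\tag{12}$$

The output is always the current $x$.

*Remark 4:* A small step makes (11) recover the gradient quickly, but a bounded gain then needs many iterations to undo the factor $\gamma$. For $\beta=0$, balancing the two costs gives $k$ correct digits in $O(\sqrt k)$ iterations. Summing over the epochs gives $t\approx k^{3/2}$, which is the origin of the exponent $2/3$.

## V. Convergence Results

### A. The Lower Bound

A call to $h$ returns $x_j^*$ only if its input is $x_j^*+\gamma\nabla h(x_j^*)$. Making the calls to all $M$ terms return the components of one point on the constraint surface thus imposes $Mq-d=N$ conditions. Lemma 3 shows that a state of smaller dimension cannot meet these conditions within a short window, unless some step is tiny. Lemma 4 shows that such a window yields only logarithmically many new digits of $x^*$.

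In Lemmas 2–4 we fix an algorithm and consider iterations on which its gain is at most $L\ge1$. Constants depend only on $K$ and on the data defining the random test game. In particular, they do not depend on $L$.

Consider two runs that start at the same iteration, possibly from different states and on different test games. Number their calls consecutively by $s=1,2,\dots$. Let $\Delta_s$ be the distance, in the maximum norm, between the two argument lists from which call $s$ is computed in (5).

*Lemma 2:* There is $C\ge2$ such that, for every $\Lambda\ge CL$ and every call $s$, with $h$ the term called,

$$\Delta_{s+1}\le\Lambda\big(\Delta_s+|y_s-y_s'|+|(h-h')(y_s)|\big),\tag{13a}$$

$$|y_s-y_s'|\le\Lambda\big(\Delta_s+\gamma_s|\nabla(h-h')(y_s)|\big),\tag{13b}$$

$$\gamma_s|\nabla(h-h')(y_s)|\le\Lambda\big(\Delta_s+|y_s-y_s'|\big).\tag{13c}$$

*Proof:* Since $h'$ is Lipschitz, $|o_s-o'_s|\le C|y_s-y_s'|+|(h-h')(y_s)|$. This gives (13a). Dropping the index $s$, we obtain from (1)

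$$(I+\gamma'\nabla h')(y)-(I+\gamma'\nabla h')(y')=(p-p')+(\gamma'-\gamma)\nabla h'(y)+\gamma\nabla(h'-h)(y).$$

The norm of the left side lies between $\|y-y'\|$ and $(1+2L)\|y-y'\|$. The first two terms on the right have norm at most $CL\Delta_s$. This gives (13b) and (13c). ■

Take $\Lambda=2^\ell$ with $\ell$ a positive integer. For positive integers $A$ and $w$, put

$$k_0=A^2\ell w^2,\qquad\gamma_0=\Lambda^{-5Kw}.\tag{14}$$

The *distance* of a call to $h$ is $|y-x^*_{j(h)}|$. A run of $w$ consecutive iterations is a *contact* if every term receives a call with step at least $\gamma_0$ and distance at most $2^{-k_0}$.

*Lemma 3:* Let $D<N$. There are constants $A\ge5K$ and $w_0$ such that the following holds for every $w\ge w_0$ and every starting iteration. With probability at least $1-2^{-k_0/4}$ over the random test game, no state $z$ with $|z|\le\Lambda$ starts a contact.

*Proof:* Put $B=Aw$ and $H=A\ell w$, so that $k_0=BH$. The constants $C$, $C_1$, $C_2$ below do not depend on $A$.

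For $0\le i<B$, *block* $i$ consists of the levels from $a=iH$ up to, but excluding, $b=(i+1)H$. Relative to this block, a call is *near* if its distance is at most $2^{-b}$, and *far* if its distance is at least $4\cdot2^{-a}$. The block is *clean* for a run if $i\ge1$ and every call is near or far.

A call is neither near nor far for at most two blocks. Hence at most $2Kw+1\le3Kw$ blocks are not clean. For $i\ge1$ we also have $b\le2a$, so $4^{-a}\le2^{-b}$.

A *cube of generation* $b$ is a closed dyadic cube of side $2^{-b}$ in $[-1,1]^{mq}\times[-\Lambda,\Lambda]^D$. Fix $i\ge1$ and such a cube $Q$. Let $\mathcal E_i(Q)$ be the event that the labels of levels at least $b$ can be replaced, and a state $z$ can be chosen, so that in the resulting game

- $(x^*,z)\in Q$, and
- the run from $z$ is a contact for which block $i$ is clean.

We call such a game and state a *witness*. The event depends only on the labels of levels below $b$. It is measurable, being the projection of a compact set.

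*Step 1: the probability of one cube.* Let $\bar Q$ be the cube of generation $a$ containing $Q$, and let $(\zeta_1,\dots,\zeta_m)$ be the $x$-part of one of its vertices. Put $\vartheta_h=\theta_{h,a,\zeta_{j(h)}}$, so that $\vartheta\in[-1,1]^{Mq}$. Freeze all other labels of levels below $b$.

Take two values $\vartheta,\vartheta'$ that have witnesses with the same set of near calls. The two witness games satisfy $\|h-h'\|_{C^0}\le C4^{-a}\le C2^{-b}$ for every term, and $\Delta_1\le2^{-b}$.

For a far call, $|y_s-\zeta_j|\ge3\cdot2^{-a}$. Only levels at least $b$ then contribute to $\nabla(h-h')(y_s)$, and (13b) gives $|y_s-y_s'|\le C\Lambda^2(\Delta_s+2^{-b})$.

For a near call, $|y_s-y_s'|\le3\cdot2^{-b}$, because the call is near in both runs and both equilibria lie in the $x$-part of $Q$.

In either case, (13a) gives $\Delta_{s+1}\le C\Lambda^3(\Delta_s+2^{-b})$. Therefore $\Delta_s\le\Lambda^{Cw}2^{-b}$ for all $s\le Kw$.

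Now fix a term $h$. In the first run it receives a call $s$ with $\gamma_s\ge\gamma_0$ and distance at most $2^{-k_0}$. This call is near, so $|y_s-\zeta_j|\le2\cdot2^{-a}$ and

$$\nabla(h-h')(y_s)=\epsilon a^{-2}2^{-a}(\vartheta_h-\vartheta_h')+O(2^{-b}).$$

By (13c), the left side has norm at most $\gamma_0^{-1}\Lambda^{Cw}2^{-b}$. Also $a^2\le(A\ell w)^4\le\Lambda^w$ once $w_0$ is large in terms of $A$. Hence $|\vartheta-\vartheta'|\le\Lambda^{Cw}2^{-H}$.

There are at most $2^{Kw}$ possible sets of near calls. The values of $\vartheta$ for which $\mathcal E_i(Q)$ occurs are thus covered by $2^{Kw}$ sets of this diameter. Integrating over the frozen labels gives

$$\mathbb P\big(\mathcal E_i(Q)\mid\text{levels below }a\big)\le\Lambda^{C_1w}\,2^{-HMq}.\tag{15}$$

*Step 2: the number of possible cubes.* Fix $\bar Q$ and the labels of levels below $a$. Any two games with these labels differ by at most $C2^{-b}$ in $C^0$. Consider those of their equilibria that lie in the $x$-part of $\bar Q$.

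Their images under $\Pi$ lie in a $d$-dimensional set of diameter $C2^{-a}$, which can be covered by $C2^{Hd}$ sets of diameter $2^{-b}$. By Lemma 1(c), the equilibria themselves are covered by $C2^{Hd}$ sets of diameter $C2^{-b}$. So $\mathcal E_i(Q)$ is possible for at most $C2^{H(d+D)}$ of the subcubes $Q$ of $\bar Q$.

Since $d+D-Mq=D-N\le-1$, it follows from (15) that

$$\mathbb E\big[\#\{Q\subset\bar Q:\mathcal E_i(Q)\text{ occurs}\}\mid\text{levels below }a\big]\le\Lambda^{C_2w}2^{-H}\le2^{-H/2},\tag{16}$$

provided $A\ge2C_2$.

*Step 3: combining the blocks.* Fix a set $\mathcal I$ of at most $3Kw$ blocks that contains block $0$. We define surviving cubes recursively. All cubes of generation $0$ survive, and there are at most $2^{H(mq+D)}$ of them. A subcube $Q$ of generation $(i+1)H$ of a survivor of generation $iH$ survives if $i\in\mathcal I$ or $\mathcal E_i(Q)$ occurs.

Survival at generation $iH$ depends only on the levels below $iH$. Each block in $\mathcal I$ multiplies the number of survivors by $2^{H(mq+D)}$. By (16), each other block multiplies its expectation by at most $2^{-H/2}$. The expected number of survivors of generation $k_0$ is therefore at most

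$$2^{H(mq+D)(3Kw+1)}\,2^{-H(B-3Kw)/2}\le2^{-k_0/3},$$

if $A$ is large enough.

Suppose that a state $z$ starts a contact in the actual game, and let $\mathcal I$ consist of the blocks that are not clean for it. Any cube of generation $k_0$ containing $(x^*,z)$ then survives, with the actual game as witness. There are at most $2^B\le2^{k_0/12}$ choices of $\mathcal I$ when $A\ge12$. A union bound completes the proof. ■

For the actual run from $z^0$, let $\tau_k$ be the first iteration containing a call of distance at most $2^{-k}$. Set $\tau_k=\infty$ if there is none.

*Lemma 4:* After increasing $w_0$, the following holds for all $w\ge w_0$ and all integers $k\ge k_0$, $\varsigma\ge1$ and $t\ge0$. The probability that $\tau_k=t$, $\tau_{k+\varsigma}<t+w$, and the iterations $t,\dots,t+w-1$ do not form a contact is at most $Cwk^22^{-\varsigma}$.

*Proof:* Call these $w$ iterations the window. On the stated event there are a term $h\in\mathcal H_j$ and a call $s\le Kw$ of the window such that:

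1. every call before iteration $t$ has distance greater than $2^{-k}$;
2. every call to $h$ in the window with distance at most $2^{-k}$ has step less than $\gamma_0$;
3. call $s$ has distance at most $2^{-k-\varsigma}$.

There are $MKw$ pairs $(h,s)$. It suffices to fix one and bound the probability of 1)–3) by $Ck^22^{-\varsigma}$.

Let $j'$ be the cluster of call $s$, take $e$ from Lemma 1(b), and put $l=k+2$. For a grid point $\zeta$ of level $l$, let $\mathcal B_\zeta$ be the event that 1)–3) hold and $|x_j^*-\zeta|\le2^{-l}$. These events cover the event 1)–3). Freeze every label coordinate except $\vartheta=\langle e,\theta_{h,l,\zeta}\rangle$.

Take two values $\vartheta,\vartheta'$ for which $\mathcal B_\zeta$ occurs, and put $\delta=\epsilon l^{-2}2^{-l}|\vartheta-\vartheta'|$. The difference $h-h'$ is supported within distance $4\cdot2^{-l}=2^{-k}$ of $x_j^*$. Since $2^{-l}\le2^{-k_0}\le\gamma_0$, it satisfies

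$$|\nabla(h-h')|\le C\delta,\qquad|h-h'|\le C2^{-l}\delta\le C\gamma_0\delta.$$

By 1), (13a) and (13b), the two runs coincide before iteration $t$. By 2), the terms involving $h-h'$ in (13a) and (13b) are at most $\varepsilon:=C\gamma_0\delta$ throughout the window. These two inequalities show that $\Delta+\varepsilon$ grows by a factor of at most $\Lambda^4$ per call. Hence

$$|y_s-y_s'|\le\Lambda^{4Kw}\varepsilon\le C2^{-w}\delta.$$

At $x_j^*$ the gradient of $h'-h$ is $\pm\delta e$. Lemma 1(b), together with 3) for both runs, gives

$$c\delta-C\gamma_0\delta\le|x^*_{j'}-x^{*\prime}_{j'}|\le2^{1-k-\varsigma}+C2^{-w}\delta.$$

For large $w_0$ this forces $\delta\le C2^{-k-\varsigma}$, that is, $|\vartheta-\vartheta'|\le Ck^22^{-\varsigma}$.

Finally, if $\mathcal B_\zeta$ occurs for one value of $\vartheta$, then Lemma 1(a) gives $|x_j^*-\zeta|\le C2^{-l}$ for every value of $\vartheta$. By Fubini's theorem,

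$$\mathbb P(\mathcal B_\zeta)\le Ck^22^{-\varsigma}\,\mathbb P\big(|x_j^*-\zeta|\le C2^{-l}\big).$$

Any point is within $C2^{-l}$ of a bounded number of grid points of level $l$. Summing over $\zeta$ proves the claim. ■

***Theorem 1:*** Let $0\le\beta<1$. Consider any proximal algorithm for the test games with $D<N$ states and gain exponent $\beta$. There is a constant $C$ such that, for almost every random test game,

$$\|\hat x^t-x^*\|\ge\exp\!\big(-C\,t^{(2+\beta)/3}(\log t)^{2/3}\big)\quad\text{for all sufficiently large }t.\tag{17}$$

In particular, the algorithm almost surely fails to converge linearly.

*Proof:* Append to each iteration a call to $f_{1,1}$ with $p=\hat x_1^t$ and $\gamma=0$. This changes neither $D$ nor the gain, and it ensures that $|\hat x^t-x^*|>2^{-k}$ whenever $t<\tau_k$.

Let $T$ be a large power of two. Lemma 2 holds up to iteration $2T$ with $\ell=\lceil CT^\beta\rceil$. Choose

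$$w=\Big\lceil\Big(\frac{T\log_2T}{\ell}\Big)^{1/3}\Big\rceil,\qquad\varsigma=6\log_2T,\qquad i_*=\lfloor T/w\rfloor+1.$$

With $k_0$ from (14), put $k_i=k_0+i\varsigma$. Then

$$k_{i_*}\le C\ell^{1/3}(T\log T)^{2/3}\le C\,T^{(2+\beta)/3}(\log T)^{2/3}.$$

Since $\beta<1$, the number $w$ grows at least like a positive power of $T$. For large $T$ we have $w_0\le w\le T$ and $k_{i_*}\le T$.

Suppose that $\tau_{k_{i_*}}\le T$. The times $\tau_{k_i}$ are nondecreasing and $i_*w>T$, so some $i<i_*$ has $\tau_{k_{i+1}}<\tau_{k_i}+w$. Either the window starting at $\tau_{k_i}\le T$ is a contact, or the event of Lemma 4 occurs. The states satisfy $|z^t|\le\Lambda$, so Lemma 3 applies to the first case. Using $i_*w\le2T$, we obtain

$$\mathbb P(\tau_{k_{i_*}}\le T)\le(T+1)\big(2^{-k_0/4}+C\,i_*w\,T^2\,T^{-6}\big)\le CT^{-2}.$$

These probabilities are summable over the powers of two. By the Borel–Cantelli lemma, almost surely $\tau_{k_{i_*}}>T$ for all large such $T$. Then $|\hat x^t-x^*|>2^{-k_{i_*}}$ for $T/2<t\le T$, which gives (17). ■

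*Remark 5:* For $m=2$ and $\sigma=0$, the constraint is $x_2=-x_1$. After reflecting the terms of the second cluster, a test game is the problem of minimizing $\|x\|^2+\sum_{i=1}^nf_i(x)$ over $\mathbb R^q$. Theorem 1 therefore applies to strongly convex finite sums, with $N=(n-1)q$.

Theorem 1 concerns discrete time. For continuous-time designs such as that of [1], Lemma 3 gives the same dimension bound under the usual requirement on equilibria.

*Corollary 1:* Let the maps in (5) be time-invariant and locally Lipschitz, and consider the flow $\dot z=z^+-z$, where $z^+$ is the updated state. Suppose that on every test game the flow has an equilibrium, and that every equilibrium has output $x^*$. Then $D\ge N$.

*Proof:* We claim that at an equilibrium every term $h\in\mathcal H_j$ receives a call with $y=x_j^*$ and $\gamma>0$. The argument adapts the perturbation idea of [6], [7]. If the claim fails for $h$, add to $h$ the function

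$$\delta\,\psi\big((\cdot-x_j^*)/\varrho\big)\,\langle e,\cdot-x_j^*\rangle,$$

with $e$ from Lemma 1(b). Choose $\varrho$ so small that its support contains no point returned by a call to $h$ other than $x_j^*$. Then choose $\delta\ne0$ so small that the result is a test game. All answers are unchanged, so the equilibrium and its output are unchanged. But $x^*$ moves by Lemma 1(b), which is a contradiction.

For a large clipping radius $R_0$ and $\Lambda\ge R_0$, the constant run at the equilibrium is therefore a contact for all large $w$. If $D<N$, Lemma 3 shows that this has probability zero for each of the countably many $R_0$. This contradicts the existence of an equilibrium on every test game. ■

### B. Linear Convergence With $N$ States

***Theorem 2:*** Let Assumption 1 hold, let every cluster have at least two terms, and let $\alpha>0$ satisfy $\alpha^2L_{\mathcal C}^2+\alpha L_F^2/\mu\le\frac12$. From any initial state, both the iteration (10) and the flow $\dot Z=\mathcal A(Z)-Z$ converge to a fixed point of $\mathcal A$, whose output is $x^*$. If the game is regular, the error is at most $Ce^{-ct}$, with constants depending on the game and the initial state.

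*Proof:* For $\lambda\in\mathcal K$, let $\mathcal L(\mathbf y,\lambda)=\sum h(y_h)+\langle\lambda,\mathcal C(\mathbf y)\rangle$, where the sum runs over the cost terms in $\bigcup_j\mathcal H_j^\circ$. Define

$$\mathbf a=\frac{z-\mathbf x}\alpha,\qquad\mathbf c=\Big(\frac{F_{j(h)}(x)}{M_{j(h)}}\Big)_h,\qquad\mathbf b=\frac{\mathbf x-\mathbf y}\alpha-\mathbf a-\mathbf c.$$

By (1) and (10),

$$\sum_{h\in\mathcal H_j^\circ}\mathbf a_h\in\partial f_{j,1}(x_j),\qquad\mathbf b\in\partial_{\mathbf y}\mathcal L(\mathbf y,\tilde\lambda),\qquad\frac{\lambda-\lambda^+}\alpha\in\mathcal N_{\mathcal K}(\tilde\lambda)-\mathcal C(\mathbf y).\tag{18}$$

At a fixed point, $\mathbf y=\mathbf x$ and $\tilde\lambda=\lambda$. The last inclusion then gives feasibility and complementarity. Summing $\mathbf a+\mathbf b+\mathbf c=0$ over each cluster gives the stationarity condition in (3).

Conversely, the subgradients in (3) define a vector $\mathbf b^*\in\partial_{\mathbf y}\mathcal L(\mathbf x^*,\lambda^*)$, and $(\mathbf x^*-\alpha(\mathbf b^*+\mathbf c^*),\lambda^*)$ is a fixed point.

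Let $Z^*$ be any fixed point, and mark differences from its values by a bar. Since $z-z^+=\mathbf x-\mathbf y=\alpha(\bar{\mathbf a}+\bar{\mathbf b}+\bar{\mathbf c})$ and $z^+-z^*=\bar{\mathbf y}+\alpha\bar{\mathbf a}$,

$$\langle z-z^+,z^+-z^*\rangle=\alpha\big(\langle\bar{\mathbf a},\bar{\mathbf x}\rangle+\langle\bar{\mathbf b},\bar{\mathbf y}\rangle+\langle\bar{\mathbf c},\bar{\mathbf y}\rangle\big).$$

Apply to (18) the monotonicity of $\partial f_{j,1}$ and of the saddle operator of the convex–concave function $\mathcal L$ [19]. Together with the assumptions on $F$, this yields

$$\langle z-z^+,z^+-z^*\rangle+\langle\lambda-\lambda^+,\tilde\lambda-\lambda^*\rangle\ge\alpha\mu\|x-x^*\|^2-\alpha L_F\|x-x^*\|\,\|\mathbf y-\mathbf x\|.$$

Put $V=\|Z-Z^*\|^2$ and $V^+=\|Z^+-Z^*\|^2$. Twice the left side equals

$$V-V^+-\|\mathbf y-\mathbf x\|^2-\|\lambda-\tilde\lambda\|^2+\|\lambda^+-\tilde\lambda\|^2.$$

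Using $\|\lambda^+-\tilde\lambda\|\le\alpha L_{\mathcal C}\|\mathbf y-\mathbf x\|$, Young's inequality and the condition on $\alpha$, we obtain

$$V-V^+\ge\varrho^2:=\tfrac12\|\mathbf y-\mathbf x\|^2+\|\lambda-\tilde\lambda\|^2+\alpha\mu\|x-x^*\|^2.\tag{19}$$

Moreover, $\|Z^+-Z\|\le2\varrho$. Along the flow, $\dot V=V^+-V-\|Z^+-Z\|^2\le-\varrho^2$.

In both cases the trajectory is bounded and has a limit point with $\varrho=0$. This limit point is a fixed point. Taking it as $Z^*$, the monotonicity of $V$ gives convergence.

Now let the game be regular and let $Z$ be close to $Z^*$. The quantities $\bar{\mathbf x}$, $\bar{\mathbf y}$, $\bar{\mathbf c}$ and $\bar{\mathbf a}+\bar{\mathbf b}+\bar{\mathbf c}$ are all $O(\varrho)$. Summing the last one over $\mathcal H_j^\circ$ and using (18) with Lipschitz gradients gives

$$(\tilde v-v^*)+(\tilde\omega_j-\omega_j^*)\nabla G_j(x_j^*)=O(\varrho)\quad\text{for every }j.$$

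If $G_j(x_j^*)<0$, then $\tilde\omega_j=\omega_j^*=0$ near $Z^*$. Linear independence of the remaining constraint gradients gives $\tilde\lambda-\lambda^*=O(\varrho)$.

It follows successively that $\lambda-\lambda^*$, $\bar{\mathbf b}$, $\bar{\mathbf a}$ and $z-z^*$ are $O(\varrho)$. Thus $V\le C\varrho^2$ near $Z^*$, and (19) gives exponential decay. ■

On the test games, the fixed points are uniformly bounded. By (19), so are the trajectories from a fixed initial state. After clipping, (10) is therefore a Lipschitz algorithm in the sense of Definition 1, with exactly $N$ states, that converges linearly on every test game.

### C. The Rate Below the Threshold

***Theorem 3:*** For $0\le\beta<1$, the algorithm of Section IV-B has $D_0$ states and gain exponent $\beta$. Uniformly over all test games,

$$\|\hat x^t-x^*\|\le C\exp\!\big(-c\,t^{(2+\beta)/3}\big).$$

*Proof:* The right side of (11) equals $\gamma\nabla h(\operatorname{prox}_{\gamma h}[x_j+\xi])$. As a function of $\xi$, it is $2\gamma$-Lipschitz and has the fixed point $\gamma\nabla h(x_j)$. After $w_k$ repetitions,

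$$\|\xi/\gamma-\nabla h(x_j)\|\le C(2\gamma)^{w_k}\le C2^{-\ell_k(w_k-1)w_k}\le C2^{-k}.$$

Step 2 multiplies the accumulators by $1/\gamma$. Hence (12) equals $\mathbf P_U[W(u)+O(2^{-k})]$. By Lemma 1, the error $\varepsilon_k=\|u-u^*\|$ after epoch $k$ satisfies $\varepsilon_k\le\varepsilon_{k-1}/2+C2^{-k}$. Therefore $\varepsilon_k\le Ck2^{-k}$.

Epoch $k$ takes $\Theta(w_k)=\Theta(k^{(1-\beta)/(2+\beta)})$ iterations. Iteration $t\geq1$ thus belongs to an epoch $k=\Theta(t^{(2+\beta)/3})$, which proves the rate.

All states are uniformly bounded, so the factors of $\omega_j\xi$ may be clipped without changing the run. Every update is then $C2^{\ell_k}$-Lipschitz, and $\ell_k=O((1+t)^\beta)$. ■

## VI. An Example

The game simulated in [1] has $n=16$, $m=4$, $q=2$ and inequality constraints. For these sizes, $M=32$, $d=2$, $N=62$ and $D_0=24$. Theorems 1–3 give the following rates for Lipschitz algorithms on the test games.

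| Number of states | Best achievable error after $t$ iterations |
|---|---|
| $D\ge62$ | at most $Ce^{-ct}$ |
| $24\le D\le61$ | $\exp(-t^{2/3+o(1)})$ |
| $D\le23$ | no better than $\exp(-t^{2/3+o(1)})$ |

Increasing the dimension from 24 to 61 does not improve the exponent, and one further scalar gives linear convergence. For comparison, the flow in [1, Eq. (9)] has $3nq+2n+2mq=144$ states, and it communicates only between neighbors.

## VII. Conclusion

For regular strongly monotone multi-cluster games with $d\ge1$ and at least two terms per cluster, linear convergence of a discrete-time Lipschitz proximal algorithm requires exactly $Mq-d$ state variables. Two successive layers of proximal operators attain this number. No reordering, nonlinear processing or fixed number of extra calls reduces it. For $D_0\le D<N$, the optimal exponent on the test games is $2/3$, and it is $(2+\beta)/3$ under gain exponent $\beta<1$.

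Three questions remain open. The exponents in Theorems 1 and 3 differ by a factor $(\log t)^{2/3}$. The best rate with fewer than $\min\{D_0,N\}$ states is not determined. Finally, the lower bound holds on every communication graph, but we do not know how many additional states are needed when each iteration permits only one exchange between neighbors.
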